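\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\while}{\texttt{while}\;}
\newcommand{\Do}{\;\texttt{do}\;}
\newcommand{\Skip}{\texttt{skip}}
\newcommand{\fix}{\texttt{fix}}
\renewcommand{\top}{\mathsf{T}}
\renewcommand{\bot}{\mathsf{F}}
\newcommand{\North}{\mathsf{N}}
\newcommand{\East}{\mathsf{E}}
\newcommand{\Back}{\mathsf{B}}
\newcommand{\Square}{\mathsf{square}}
\newcommand{\Tile}{\mathsf{tile}}
\newcommand{\comp}{\mathbin{;}}

\begin{document}

\title[Two triangles and high undecidability]{Two triangles make well structured program equivalence highly undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Goldblatt and Jackson: validity is $\Pi_1^1$-hard in any variant of propositional dynamic logic, deterministic or not, that can express the Boolean connectives, modal operators, composition, \texttt{while-do} with arbitrary propositions as conditions, and the equivalence of a program with \texttt{skip}. Two such equivalences, each for a program of three steps, force a commuting square. One induction then gives a reduction from Harel's standard recurring tiling problem. The same argument shows that, in these logics, the propositions valid over finite models are not recursively enumerable.
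\end{abstract}

\maketitle

\section{Introduction}
The complexity of a logic of programs is very sensitive to whether it can say that two computations end in the same state. Strict deterministic propositional dynamic logic (\textsf{SDPDL}), whose programs are assembled from partial functions by the constructions of structured programming, is \texttt{PSPACE}-complete \cite{HR}. Adding program intersection to nondeterministic \textsf{PDL} preserves decidability \cite{dan}, but adding it to deterministic \textsf{PDL} makes validity $\Pi_1^1$-hard. Harel \cite{har} proved this by making two programs commute and encoding a recurring tiling problem on the resulting grid.

Goldblatt and Jackson \cite{GJ} showed that the strict deterministic logic with intersection (\textsf{SDIPDL}) is $\Pi_1^1$-hard as well. Their main theorem needs neither intersection nor determinism: it is enough to have well structured programs and the proposition $\fix(p)$, which says that $p$ behaves like \texttt{skip} at the current state. Their proof uses four programs, one for each compass direction, and describes a square by ten instances of $\fix$. The grid is grown in stages from a diagonal staircase, by clockwise squares on one side and anticlockwise squares on the other, with a reverse edge maintained for every edge. The recurring tiles must then lie on the diagonal, so they also establish a new variant of the tiling problem by modifying the translation of Turing machines into tiles. Nakamura \cite{nak} has since adapted the four-direction encoding to prove that emptiness is $\Pi_1^0$-complete for deterministic while programs with a graph loop operator, and has then reduced the number of atomic programs for that problem to two.

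In this note we reprove the theorem of Goldblatt and Jackson in full, by cutting the square into two triangles. Alongside programs $\North$ and $\East$ for north and east, we use a program $\Back$ that goes back along the diagonal. One instance of $\fix$ says that $\Back$ undoes $\North\comp\East$, and a second says that $\East\comp\North$ undoes $\Back$. A left inverse and a right inverse of the same element coincide, so $\North$ and $\East$ commute. There is then no grid to grow. Take any northward path and, from each of its states, any eastward path: these paths already form a grid. Since the first column can be chosen freely, Harel's tiling problem applies unmodified.

The outline of the reduction is Harel's. The simulation of $^*$ by \texttt{while-do} is taken from \cite{GJ}, as are the consequences that we record after the main theorem. The closest precedent for our argument is the final paragraph of \cite{GJ}, which suggests working with $\North$ and $\East$ alone when the equivalence of two arbitrary programs is available. That is a stronger hypothesis, since, as stated there, general equivalence is not definable from $\fix$. Our contribution is the observation that $\fix$ can nevertheless \emph{force} the equivalence we need, given one auxiliary program (Lemma~\ref{lem}), and the short extraction of the grid that follows. The only external result used for the main theorem is Harel's theorem on tilings.

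\section{Program constructions}
We use the ordinary relational semantics. A model consists of a set of states, a subset for each atomic proposition and a binary relation for each atomic program; it is \emph{deterministic} if these relations are partial functions. We write $p(a)$ for the set of $p$-successors of the state $a$. The composite $p\comp q$ runs $p$ and then $q$. The proposition $[p]\varphi$ holds at $a$ if $\varphi$ holds throughout $p(a)$, and $\langle p\rangle\varphi$ is $\neg[p]\neg\varphi$. As in \cite{GJ},
\[
\fix(p)\text{ holds at }a\quad\Longleftrightarrow\quad p(a)=\{a\}.
\]

For any proposition $\varphi$, the program $\while\varphi\Do p$ relates $a$ to $b$ if some $p$-path from $a$ to $b$, possibly of length zero, has $\varphi$ false at its last state and true at all earlier ones. Any $p$-path that meets a failure of $\varphi$ can be cut off at the first failure. So, whether or not $p$ is deterministic, the abbreviations
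\[
[p^*]\varphi:=[\while\varphi\Do p]\bot,\qquad \langle p^*\rangle\varphi:=\neg[p^*]\neg\varphi
\]
have their usual meanings: $\varphi$ holds at every state, or at some state respectively, reachable by zero or more steps of $p$.

The next lemma is a relational form of the familiar fact that $pr=1$ and $rq=1$ imply $p=prq=q$ in a monoid. It makes no assumption of determinism.

\begin{lem}\label{lem}
If $\fix(p\comp r)\wedge[p]\fix(r\comp q)$ holds at $a$, then $p(a)$ and $q(a)$ are the same one-element set.
\end{lem}
\begin{proof}
By the first conjunct, $p(a)$ is nonempty. Let $b$ be any of its elements. The first conjunct gives $r(b)\subseteq\{a\}$ and the second gives $r(b)\neq\varnothing$, so $r(b)=\{a\}$. Hence $q(a)=(r\comp q)(b)=\{b\}$. As this is true for every $b\in p(a)$, also $p(a)=\{b\}$.
\end{proof}

\section{Tilings}
A \emph{tile set} is a finite set $\mathcal{T}=\{T_0,\dots,T_{k-1}\}$ with two binary relations $\sim_h$ and $\sim_v$. A \emph{tiling} is a map $t\colon\omega\times\omega\to\mathcal{T}$ such that
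\[
t(i,j)\sim_h t(i+1,j)\quad\text{and}\quad t(i,j)\sim_v t(i,j+1)\qquad\text{for all }i,j.
\]
It is \emph{recurring} if $t(0,j)=T_0$ for infinitely many $j$. A \emph{torus tiling} is a map satisfying the displayed conditions on $\mathbb{Z}_m\times\mathbb{Z}_n$, for some $m,n\geq1$. Square tiles with coloured edges are the special case in which the two relations say that abutting colours agree.

We quote two classical results. The second is needed only for finite models.
\begin{itemize}
\item \textbf{Tiling Fact 1} (Harel \cite{har,har2}; see also \cite[Section 2]{RS}). Deciding whether a tile set has a recurring tiling is $\Sigma_1^1$-complete.
\item \textbf{Tiling Fact 2} (Gurevich and Koryakov \cite{GK}; see \cite[Theorem 3.1.7]{BGG}). No recursive set contains every tile set that has a torus tiling while omitting every tile set that has no tiling.
\end{itemize}

\section{Main argument}
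Given a tile set $\mathcal{T}$, take an atomic proposition $\alpha_m$ for each tile $T_m$, and three atomic programs $\North$, $\East$ and $\Back$.

\smallskip
\textbf{Step 1.} The square. Let
\[
\Square:=\fix(\North\comp\East\comp\Back)\wedge[\North\comp\East]\fix(\Back\comp\East\comp\North).
\]
Its conjuncts describe the two triangles in Figure~\ref{fig}. If $\Square$ holds at $a$, then by Lemma~\ref{lem},
\begin{equation}\label{commute}
(\North\comp\East)(a)\text{ and }(\East\comp\North)(a)\text{ are the same one-element set.}
\end{equation}
In particular, $a$ has both an $\North$-successor and an $\East$-successor.

\begin{figure}[ht]
\begin{picture}(100,88)
\put(20,14){\circle*{4}}\put(80,14){\circle*{4}}
\put(20,74){\circle*{4}}\put(80,74){\circle*{4}}
\put(20,14){\vector(0,1){57}}\put(80,14){\vector(0,1){57}}
\put(20,14){\vector(1,0){57}}\put(20,74){\vector(1,0){57}}
\put(80,74){\vector(-1,-1){57}}
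\put(9,41){$\North$}\put(84,41){$\North$}
\put(47,3){$\East$}\put(47,78){$\East$}
\put(41,47){$\Back$}\put(10,6){$a$}
\end{picture}
\caption{Two triangles sharing the edge $\Back$.}\label{fig}
\end{figure}

\textbf{Step 2.} The tiles. The following says that some tile is present and that no neighbour carries a clashing tile:
\[
\Tile:=\bigvee_{m<k}\alpha_m\ \wedge\bigwedge_{T_m\not\sim_h T_n}\bigl(\alpha_m\Rightarrow[\East]\neg\alpha_n\bigr)\ \wedge\bigwedge_{T_m\not\sim_v T_n}\bigl(\alpha_m\Rightarrow[\North]\neg\alpha_n\bigr).
\]

\textbf{Step 3.} The quadrant and its first column. Let
\[
\rho_1:=[\North^*][\East^*](\Square\wedge\Tile),\qquad
\rho_2:=[\North^*]\langle\North\rangle\langle\North^*\rangle\alpha_0.
\]

We can now prove \cite[Theorem 4.1]{GJ}. As usual, to express a construction means to express it effectively.

\begin{thm}\label{main}
Let \textsf{VPDL} be any variant of \textsf{PDL} that can express the Boolean connectives, modal operators, composition, \texttt{while-do} and $\fix$, as defined in Section~\textup{2}. Then validity in \textsf{VPDL} is $\Pi_1^1$-hard, both over all models and over deterministic models.
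\end{thm}
\begin{proof}
The proposition $\rho_1\wedge\rho_2$ is expressible in \textsf{VPDL} and computable from $\mathcal{T}$. By Tiling Fact 1, it is enough to show that the following are equivalent, for then $\neg(\rho_1\wedge\rho_2)$ is valid, in either sense, exactly when $\mathcal{T}$ has no recurring tiling.
\begin{enumerate}
\item $\mathcal{T}$ has a recurring tiling.
\item $\rho_1\wedge\rho_2$ holds at a state of some deterministic model.
\item $\rho_1\wedge\rho_2$ holds at a state of some model.
\end{enumerate}

For $(1)\Rightarrow(2)$, let $t$ be a recurring tiling. On the state set $\omega\times\omega$, make $\alpha_m$ true exactly where $t$ takes the value $T_m$, and use the injective partial functions
\[
\North\colon(i,j)\mapsto(i,j+1),\quad
\East\colon(i,j)\mapsto(i+1,j),\quad
\Back\colon(i+1,j+1)\mapsto(i,j).
\]
Then $\Square$ and $\Tile$ hold everywhere, and $\rho_2$ holds at $(0,0)$ because $t$ is recurring. The implication $(2)\Rightarrow(3)$ is immediate.

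For $(3)\Rightarrow(1)$, let $\rho_1\wedge\rho_2$ hold at $a_{0,0}$. By $\rho_2$, every finite $\North$-path from $a_{0,0}$ has a proper extension ending where $\alpha_0$ holds. So there is an infinite $\North$-path $a_{0,0},a_{0,1},a_{0,2},\dots$ on which $\alpha_0$ holds infinitely often. By $\rho_1$, every state reachable from any $a_{0,j}$ by zero or more $\East$-steps satisfies $\Square\wedge\Tile$, and so has an $\East$-successor. For each $j$ we may therefore choose an infinite $\East$-path $a_{0,j},a_{1,j},a_{2,j},\dots$. All the states $a_{i,j}$ satisfy $\Square\wedge\Tile$; they need not be distinct.

We claim that $a_{i,j+1}\in\North(a_{i,j})$ for all $i$ and $j$. This is so for $i=0$. Assume it for $i$, and let $c$ be an $\North$-successor of $a_{i+1,j}$. We have two paths
\[
a_{i,j}\xrightarrow{\ \North\ }a_{i,j+1}\xrightarrow{\ \East\ }a_{i+1,j+1}
\qquad\text{and}\qquad
a_{i,j}\xrightarrow{\ \East\ }a_{i+1,j}\xrightarrow{\ \North\ }c.
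\]
By \eqref{commute}, $a_{i+1,j+1}=c\in\North(a_{i+1,j})$, which proves the claim.

Now put $t(i,j)=T_m$, where $m$ is least such that $\alpha_m$ holds at $a_{i,j}$. Since $a_{i+1,j}\in\East(a_{i,j})$ and $a_{i,j+1}\in\North(a_{i,j})$, the proposition $\Tile$ ensures that $t$ is everywhere defined and is a tiling. It is recurring, because $t(0,j)=T_0$ whenever $\alpha_0$ holds at $a_{0,j}$.
\end{proof}

The applications in \cite{GJ} follow as they do there. Write $p\cap q$ and $p-q$ for the intersection and difference of programs as relations, and $\Skip$ for the identity relation.

\begin{cor}
Validity is $\Pi_1^1$-hard for \textsf{SDIPDL}, and for \textsf{PDL} with program difference.
\end{cor}
\begin{proof}
Every program of \textsf{SDIPDL} denotes a partial function, so there $\fix(p)$ is equivalent to $\langle p\cap\Skip\rangle\top$. In any model it is equivalent to $\langle p\rangle\top\wedge[p-\Skip]\bot$.
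\end{proof}

Omitting $\rho_2$ gives the second theorem of \cite{GJ}.

\begin{thm}
For \textsf{VPDL} as in Theorem~\textup{\ref{main}}, the set of propositions valid over finite models is not recursively enumerable. The same is true over finite deterministic models.
\end{thm}
\begin{proof}
Fix either class of finite models, and let $S$ consist of the tile sets for which $\rho_1$ is satisfiable in that class. Searching through finite models shows that $S$ is recursively enumerable. If $\mathcal{T}$ has a torus tiling, then the construction for $(1)\Rightarrow(2)$, carried out on that torus, shows that $\mathcal{T}\in S$. If $\mathcal{T}\in S$, then $\mathcal{T}$ has a tiling: a state satisfying $\rho_1$ begins an infinite $\North$-path by \eqref{commute}, and the argument for $(3)\Rightarrow(1)$ produces a tiling from any such path. By Tiling Fact 2, $S$ is not recursive, so its complement is not recursively enumerable. But $\mathcal{T}\notin S$ exactly when $\neg\rho_1$ is valid over the chosen class.
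\end{proof}

\begin{thebibliography}{9}

\bibitem{BGG} E. B\"orger, E. Gr\"adel and Y. Gurevich, \emph{The Classical Decision Problem}, Springer, 1997.

\bibitem{dan} R. Danecki, Nondeterministic propositional dynamic logic with intersection is decidable, in \emph{Computation Theory}, Lecture Notes in Comput. Sci. 208, Springer, 1985, 34--53.

\bibitem{GJ} R. Goldblatt and M. Jackson, Well-structured program equivalence is highly undecidable, \emph{ACM Trans. Comput. Log.} 13 (2012), no.~3. References are to the version arXiv:1103.1433.

\bibitem{GK} Y. Gurevich and I. Koryakov, Remarks on Berger's paper on the domino problem, \emph{Siberian Math. J.} 13 (1972), 319--321.

\bibitem{HR} J. Y. Halpern and J. H. Reif, The propositional dynamic logic of deterministic, well-structured programs, \emph{Theoret. Comput. Sci.} 27 (1983), 127--165.

\bibitem{har} D. Harel, Recurring dominoes: making the highly undecidable highly understandable, \emph{Ann. Discrete Math.} 24 (1985), 51--71.

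\bibitem{har2} D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, \emph{J. ACM} 33 (1986), 224--248.

\bibitem{nak} Y. Nakamura, Undecidability of the emptiness problem of deterministic propositional while programs with graph loop: hypothesis elimination using loops, arXiv:2504.20415.

\bibitem{RS} M. Rybakov and D. Serova, Tiling problems and complexity of logics (extended version), arXiv:2306.13736.

\end{thebibliography}

\end{document}
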